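# Negatively Dependent Sampling Preserves the Bulk of the Spectrum, but Not Its Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the entries of a similarity matrix are queried under a budget, the queries are often negatively dependent. We ask whether the sampled matrix then has the same spectrum as under independent queries. For the bulk of the spectrum, it does. We prove that the spectral distribution of a matrix with bounded, negatively associated entries is asymptotically determined by their covariances. Consequently, all such sampling designs with vanishing density and growing degrees behave like independent sampling. For the largest eigenvalue, it does not. We construct a sparse design with equal inclusion probabilities that obeys the semicircle law and has an outlier, although the Gaussian matrix with the same covariances has none.

## 1 Introduction

Negative dependence, in the sense of negative association, is a standard substitute for independence. It holds for sampling without replacement, stratified sampling and balls thrown into bins, and it preserves the classical tail bounds for sums.

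In their study of spectral clustering on a budget, Shamir and Tishby [19] proposed making the same substitution for random matrices. Their Lemma 4 asserts that the bound $(2+o(1))\sigma\sqrt n$ on the spectral norm [10, 22] extends to negatively dependent two-valued entries. This raises a more general question: *how much of the spectrum of an independent sample is retained by every negatively dependent one?*

We answer this question with three results. Suppose each entry of an $n\times n$ matrix is queried with probability at most $p$, where $np\to\infty$. First, the spectral distribution of the centered sample depends asymptotically only on pairwise covariances. This gives a necessary and sufficient condition for the semicircle law, and shows that the dependence has no effect on the bulk when $p\to0$. Second, whenever the standard semicircle law holds, the Gaussian matrix with the same covariances has no outliers. Third, the sample itself can have one, even with equal inclusion probabilities tending to zero. Covariances therefore determine the bulk but not the edge, and the lemma of [19] is false in its stated generality.

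### 1.1 Related Work

Limit laws for matrices with dependent entries are known under several assumptions. These include independence between small classes of entries [18], conditional centering [11], decay of mixed moments of all orders [12], and representation by a stationary function of independent variables [4]. Under decay of cumulants [8], and for sums of small independent matrices [6], covariances determine both the bulk and the edge. The Gaussian case is treated in [3], whose bounds we use. All these results require structure that an arbitrary negatively associated family need not have. To our knowledge, no limit law for the spectrum was known under negative association alone.

Another line of work bounds the norm without identifying its leading constant. Kyng and Song [14] prove a matrix Chernoff bound under the more restrictive strongly Rayleigh property. Cook, Goldstein and Johnson [7] obtain bounds of the right order for random regular graphs. Clustering on a budget was studied further in [9].

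The principle that covariances govern limit theorems for associated and negatively associated variables is due to Newman [16]. The monotone size-biased coupling that we use comes from Stein's method [5, 7], and the use of Gaussian interpolation to prove association goes back to Pitt [17].

## 2 Setting and Notation

As in [19], a family is *negatively dependent* if $\mathrm{Cov}(f,g)\le0$ for all non-decreasing functions $f,g$ of disjoint subfamilies. We use the following known facts.

**Lemma 1.** *Let $x_1,\dots,x_m$ be bounded and negatively dependent.*

1. *Non-decreasing functions of disjoint subfamilies are negatively dependent [13].*
2. *For convex $f$, $\mathbb Ef(\sum x_i)\le\mathbb Ef(\sum x_i^*)$, where the $x_i^*$ are independent with the same marginals [20]. In particular, Bernstein's inequality holds.*

Throughout, $X$ is a symmetric random $n\times n$ matrix. Its entries $x_e\in[0,1]$, indexed by unordered pairs $e=\{i,j\}$, are negatively dependent with means $p_e\le p\le1$. We assume that $d=np\to\infty$, and study
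$$W=(X-\mathbb EX)/\sqrt d .$$
The main example is $x_e=a_e\mathbf 1\{e\text{ is queried}\}$, where $A$ is a similarity matrix with entries in $[0,1]$. We call the matrix of query indicators a *design*.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\mathrm{abs}(B)$ for the entrywise absolute value, and
$$|B|_q=\Big(\frac1n\sum_{i,j}|B_{ij}|^q\Big)^{1/q},\qquad \langle B,B'\rangle=\frac1n\sum_{i,j}B_{ij}B'_{ij}.$$

Let $C$ be the covariance matrix, with entries $c_{e,e'}=\mathbb E[w_ew_{e'}]$. For $e\ne e'$,
$$c_{e,e}\le\frac1n,\qquad -\frac pn\le c_{e,e'}\le0,\qquad\text{and moreover}\quad\sum_{e\ne e'}|c_{e,e'}|\le n. \tag{1}$$
The last bound follows from $\mathbf 1^\top C\mathbf 1\ge0$. Since $\mathrm{abs}(C)=2\,\mathrm{diag}(C)-C$ is entrywise nonnegative and $C\succeq0$, we also have $\|\mathrm{abs}(C)\|\le2/n$. If $C$ is indexed by ordered pairs instead, the bound is $4/n$.

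For a deterministic matrix $B$, let $S(B)=\mathbb E[WBW]$, so that $S(B)_{ik}=\sum_{j,l}c_{ij,lk}B_{jl}$. The same map with $|c_{ij,lk}|$ in place of $c_{ij,lk}$ sends a rank-one matrix of norm 1 to a matrix of norm at most $4/n$. Applying it to the singular value decomposition of $\mathrm{abs}(B)$ gives
$$\|S(B)\|\le\|\mathrm{abs}(S(B))\|\le\frac4n\|\mathrm{abs}(B)\|_*\le4|B|_2. \tag{2}$$

Let $G=\sum_ag_aA_a$, with independent standard Gaussians $g_a$, have the same covariances as $W$. Replacing the $g_a$ by free semicircular variables gives an operator $G_{\rm free}$, whose spectral distribution we denote by $\mu_n$ (see [3]). It is supported in $[-4,4]$, because $\|G_{\rm free}\|\le2\|S(I)\|^{1/2}$. Its moments are sums over noncrossing pairings. Grouping these by the partner of the first point shows that the $r$-th moment is $\frac1n\mathrm{Tr}\,M_r$, where
$$M_0=I,\qquad M_1=0,\qquad M_r=\sum_{s+t=r-2}S(M_s)M_t. \tag{3}$$

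## 3 Results

We first treat the bulk, and then the edge, for Gaussian matrices and for sampling designs.

### 3.1 The Bulk

**Theorem 1.** *For every bounded continuous function $f$,*
$$\frac1n\mathrm{Tr}\,f(W)-\int f\,d\mu_n\to0\quad\text{in probability.}$$

**Corollary 1.**

1. *The spectral distribution of $W$ converges in probability to the semicircle law on $[-2\sigma,2\sigma]$ if and only if $|\mathbb EW^2-\sigma^2I|_2\to0$.*
2. *Suppose $p\to0$, and let $W^*$ have independent entries with the same marginals as $W$. Then $\frac1n\mathrm{Tr}f(W)-\frac1n\mathrm{Tr}f(W^*)\to0$ in probability. In particular, every design whose off-diagonal inclusion probabilities are $(1+o(1))p$ obeys the semicircle law on $[-2,2]$.*

For equal inclusion probabilities, the second part covers every budget $b$ with $n\ll b\ll n^2$. The condition $p\to0$ cannot be dropped. For each odd $i$ and each $j>i+1$, query exactly one of $\{i,j\}$ and $\{i+1,j\}$ by an independent fair coin. Then $(\mathbb EW^2)_{i,i+1}=-(n-i-1)/2n$, so no semicircle law holds.

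Negative dependence does not control the signs of the terms in the usual trace expansion. We instead show by induction that the powers of $W$ are close to the matrices $M_r$ entry by entry. Lemma 2 lets us truncate the spectrum, and Lemmas 3 and 4 handle quadratic expressions. Lemma 5 is an integration by parts that reduces higher powers to quadratic expressions.

**Lemma 2.** *Let $N$ be the number of eigenvalues of $W$ outside $[-80,80]$. Then $N\le2n/\sqrt d$ with probability tending to 1. In particular, $\mathbb EN/n\to0$.*

*Proof.* Let $T=\{\mathbf y:\|\mathbf y\|\le1,\ \|\mathbf y\|_\infty^2\le\sqrt d/n\}$. For nonnegative $\mathbf y,\mathbf z\in T$, the form $\mathbf y^\top W\mathbf z$ is a sum of centered negatively dependent variables. They are bounded by $2/n$, and their variances sum to at most $2/n$. By Bernstein's inequality, $\Pr(|\mathbf y^\top W\mathbf z|>10)\le2\exp(-5n)$.

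The symmetric convex body $T$ has a $1/4$-net of size at most $9^n$ in its own norm. The positive and negative parts of the net points lie in $T$. A union bound over $4\cdot81^n$ pairs shows that $\sup_{\mathbf y,\mathbf z\in T}|\mathbf y^\top W\mathbf z|\le2\cdot4\cdot10$ with probability tending to 1.

On this event, suppose that $k>n/\sqrt d$ eigenvalues exceed 80. Intersect the span of their eigenvectors with $[-1,1]^n$. An extreme point of the intersection has at least $k$ coordinates equal to $\pm1$. After normalization it lies in $T$, which is a contradiction. Eigenvalues below $-80$ are treated in the same way. □

**Lemma 3.** *Fix $L$. Let $B$ be deterministic, with entries bounded by $L$ and at most $L$ nonzero entries in each row and column. Then $Y=WBW-S(B)$ satisfies $\mathbb E|Y|_2^2=O(1)$ and $\mathbb E|Y|_4^4=O(1/d)$.*

*Proof.* Fix $i,k$. Up to an additive constant, $dY_{ik}$ equals
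$$\sum_{j,l}B_{jl}\big(x_ex_{e'}-(p_{e'}x_e+p_ex_{e'})\big),\qquad e=\{i,j\},\ e'=\{l,k\}.$$
Each variable occurs in at most $2L$ nonzero terms. So the terms can be divided into $O(L)$ classes, within each of which they involve disjoint variables and $B_{jl}$ has constant sign. Both $x_ex_{e'}$ and $p_{e'}x_e+p_ex_{e'}$ are non-decreasing. Thus $dY_{ik}$ is a signed combination of $O(L)$ centered sums of negatively dependent variables with values in $[0,2L]$.

A summand has mean $O(p^2)$ if $e\ne e'$, and $O(p)$ if $e=e'$. The latter occurs at most once if $i\ne k$, and at most $n$ times if $i=k$. Each sum therefore has mean $m=O(dp)$ if $i\neq k$, and $m=O(d)$ if $i=k$. By Lemma 1, its second and fourth central moments are $O(m)$ and $O(m+m^2)$. Summing over $k$ gives $\sum_k\mathbb EY_{ik}^2=O(1)$ and $\sum_k\mathbb EY_{ik}^4=O(1/d)$. □

Fix a smooth, compactly supported $\varphi$ with $\varphi(t)=t$ on $[-80,80]$ and $|\varphi(t)|\le|t|$. Put $\hat W=\varphi(W)$. Lemma 3 with $B=I$ and Eq. (2) give $\mathbb E|W^2|_2^2=O(1)$. Hence, by Cauchy–Schwarz,
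$$\mathbb E|W-\hat W|_2^2\le4\big(\mathbb EN/n\big)^{1/2}\big(\mathbb E|W^2|_2^2\big)^{1/2}\to0. \tag{4}$$

Call a sequence of random matrices *bounded* if their spectral norms are at most a deterministic constant. For bounded $Z,Z'$, write $Z\approx Z'$ if $\mathbb E|Z-Z'|_4\to0$. We will use two elementary facts. First, $|Z|_4^4\le\|Z\|^2|Z|_2^2$. Second, the entrywise cube $Z^{\circ3}$ has absolute row and column sums at most $\|Z\|^3$, and so $\|Z^{\circ3}\|\le\|Z\|^3$.

Call a deterministic sequence $B$ *tame* if $\|\mathrm{abs}(B)\|=O(1)$. Sums and products of tame matrices are tame. By Eqs. (2) and (3), so is every $M_r$.

**Lemma 4.** *Let $B$ be tame. If $Z\approx0$, then $ZB\approx0$ and $BZ\approx0$. Moreover, $\hat W\approx0$ and $\hat WB\hat W\approx S(B)$.*

*Proof.* Let $B_\epsilon$ keep the entries of $B$ of modulus at least $\epsilon$. It has $O(\epsilon^{-2})$ nonzero entries per row and column, its norm is at most $\|\mathrm{abs}(B)\|$, and $|B-B_\epsilon|_2^2\le\epsilon\|\mathrm{abs}(B)\|$. Replacing $B$ by $B_\epsilon$ changes each matrix in the statement by $O(\epsilon^{1/2})$ in $|\cdot|_2$, and hence by $O(\epsilon^{1/4})$ in $|\cdot|_4$. So we may assume that $B$ is as in Lemma 3. The first claim then follows from $|ZB|_4,|BZ|_4\le L^2|Z|_4$.

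Now let $Z$ be $\hat W$ or $\hat WB\hat W-S(B)$, and let $Y$ be the same expression with $W$ in place of $\hat W$. We have $\mathbb E|Y|_4\to0$, by $|W|_4^4\le|W|_2^2/d$ in the first case and by Lemma 3 in the second. Eq. (4) and Cauchy–Schwarz give $\mathbb E\|Z-Y\|_*/n\to0$. Finally,
$$|Z|_4^4=\langle Z,Z^{\circ3}\rangle\le|Y|_4|Z|_4^3+\|Z\|^3\,\|Z-Y\|_*/n,$$
and so $Z\approx0$. □

Let $E_e$ be the symmetric 0/1 matrix supported on the pair $e$. We write $DF(H)[E]$ for the derivative of $F$ at $H$ in direction $E$.

**Lemma 5.** *Let $F$ map symmetric matrices to $n\times n$ matrices. Suppose that the first two derivatives of each entry $F_{ij}$, in directions of unit Frobenius norm, are everywhere $O(1)$. Put $\epsilon_{ij}=\max_e|DF_{ij}(W)[E_e]|$. If $n^{-2}\sum_{i,j}\mathbb E\epsilon_{ij}\to0$, then $\mathbb E\langle W,F(W)\rangle\to0$.*

*Proof.* Fix $e=\{i,j\}$ with $p_e>0$. Let $X^e$ have the law of $X$ reweighted by $x_e/p_e$, and let $W^e=(X^e-\mathbb EX)/\sqrt d$. Then
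$$\mathbb E[w_eF_{ij}(W)]=\frac{p_e}{\sqrt d}\,\mathbb E[F_{ij}(W^e)-F_{ij}(W)].$$
By negative dependence, the reweighting does not increase the mean of any non-decreasing function of the other entries. Strassen's theorem [21] therefore gives a coupling with $x^e_{e'}\le x_{e'}$ for all $e'\ne e$. Let $\rho_e=\sum_{e'}|x^e_{e'}-x_{e'}|$. By Eq. (1),
$$\sum_ep_e\,\mathbb E\rho_e\le\sum_ep_e+d\sum_{e\ne e'}|c_{e,e'}|\le2nd.$$

Since the entries lie in $[0,1]$, we have $\|W^e-W\|_F^2\le2\rho_e/d$. Thus $|F_{ij}(W^e)-F_{ij}(W)|=O(\sqrt{\rho_e/d})$. By Taylor's theorem, the same difference is at most $\epsilon_{ij}\rho_e/\sqrt d+O(\rho_e/d)$. Using the first bound when $\rho_e>L$ and the second otherwise, we obtain
$$|\mathbb E\langle W,F(W)\rangle|\le\frac L{n^2}\sum_{i,j}\mathbb E\epsilon_{ij}+O\big(d^{-1/2}+L^{-1/2}\big).$$
Let $n\to\infty$, and then $L\to\infty$. □

*Proof of Thm. 1.* We prove that $\hat W^r\approx M_r$ by induction. The case $r=0$ is trivial, and $r=1$ is part of Lemma 4. For $r\ge2$ and symmetric $H$, define
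$$R(H)=H^{r-1}-M_{r-1}-\sum_{s+t=r-2}M_sHM_t,\qquad Z(H)=HR(H),\qquad\Phi(H)=Z(H)^{\circ3}R(H)^\top .$$
Then $\langle H,\Phi(H)\rangle=|Z(H)|_4^4$. We apply Lemma 5 to $F(H)=\Phi(\varphi(H))$.

When $\|H\|=O(1)$, the matrices $R$, $Z$ and $Z^{\circ3}$ have bounded norm. The product rule then shows that the first two derivatives of $\Phi$, in directions of unit Frobenius norm, have Frobenius norm $O(1)$. The same holds everywhere for $H\mapsto\varphi(H)$, by Fourier inversion and Duhamel's formula. So $F$ is as smooth as required.

To bound $\epsilon_{ij}$, write $\mathcal T=D\varphi(W)-\mathrm{Id}$, so that
$$DF(W)[E_e]=D\Phi(\hat W)[\mathcal TE_e]+D\Phi(\hat W)[E_e]. \tag{5}$$
In an eigenbasis of $W$, the map $\mathcal T$ multiplies each entry by a divided difference of $\varphi(t)-t$. These multipliers are bounded, and vanish unless one of the two eigenvalues lies outside $[-80,80]$. Hence $\sum_e\|\mathcal TE_e\|_F^2=O(nN)$. Bound the maximum over $e$ by the $\ell_2$ norm and use Cauchy–Schwarz over $i,j$. The first term of Eq. (5) then contributes $O(\sqrt{N/n})$ to $n^{-2}\sum\epsilon_{ij}$, which tends to zero in mean by Lemma 2.

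For the second term, evaluate $R,Z$ and their derivatives at $\hat W$. The induction hypothesis and Lemma 4 give $R\approx0$. Let $\Lambda_j$ be the largest modulus of an entry in row or column $j$ of any of the matrices $R$ and $\hat W^s-M_s$, $s<r$. All these matrices are $\approx0$, so $\frac1n\sum_j\mathbb E\Lambda_j\to0$. The $(j,k)$ entry of
$$DR[E_e]=\sum_{s+t=r-2}\big(\hat W^sE_e\hat W^t-M_sE_eM_t\big)$$
is $O(\Lambda_j+\Lambda_k)$, uniformly in $e$. Therefore
$$(D\Phi[E_e])_{ij}=\sum_k3Z_{ik}^2(DZ[E_e])_{ik}R_{jk}+\sum_kZ_{ik}^3(DR[E_e])_{jk}=O\Big(\Lambda_j+\sum_k|Z_{ik}|^3\Lambda_k\Big).$$
The average of this bound over $i,j$ is $O(\frac1n\sum_j\Lambda_j)$.

Lemma 5 now gives $\mathbb E\langle W,\Phi(\hat W)\rangle\to0$. By Eq. (4) we may replace $W$ by $\hat W$, and so $Z\approx0$. Together with Lemma 4, this yields
$$\hat W^r\approx\hat WM_{r-1}+\sum_{s+t=r-2}\hat WM_s\hat WM_t\approx\sum_{s+t=r-2}S(M_s)M_t=M_r,$$
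which completes the induction.

Since $|\frac1n\mathrm{Tr}B|\le|B|_4$, each moment of the spectral distribution of $\hat W$ differs from that of $\mu_n$ by $o(1)$ in probability. Both measures are supported in a fixed interval, so the same is true for continuous test functions. Finally, $W$ and $\hat W$ differ in at most $N$ eigenvalues. □

*Proof of Corollary 1.* Suppose $|S(I)-\sigma^2I|_2\to0$. Induction with Eqs. (2) and (3) gives $|M_r-\beta_rI|_2\to0$, where $\beta_0=1$, $\beta_1=0$ and $\beta_r=\sigma^2\sum_{s+t=r-2}\beta_s\beta_t$. These are the semicircle moments. Conversely, the second and fourth moments of $\mu_n$ are $\frac1n\mathrm{Tr}S(I)$ and $2|S(I)|_2^2$. If they tend to $\sigma^2$ and $2\sigma^4$, then $|S(I)-\sigma^2I|_2\to0$.

For the second part, let $S^*$ and $M_r^*$ correspond to $W^*$. By Cauchy–Schwarz and Eq. (1),
$$|S(B)-S^*(B)|_2^2\le4|B|_2^2\sum_{e\ne e'}c_{e,e'}^2\le4p|B|_2^2.$$
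Induction gives $|M_r-M_r^*|_2\to0$, and Thm. 1 applies to both matrices. For a design as in the statement, $\|S^*(I)-I\|\to0$. □

### 3.2 The Edge for Gaussian Entries

**Theorem 2.** *If $W$ obeys the semicircle law on $[-2,2]$, then the Gaussian matrix $G$ with the same covariances satisfies $\|G\|\le2+o(1)$ with probability tending to 1.*

The semicircle law allows $\mathbb EW^2$ to have $o(n)$ exceptional eigenvalues, but negative correlations keep them at most 2. This is exactly the level at which a direction of large variance begins to produce an outlier in related models [1, 2].

*Proof.* We use two results stated in [3, Corollary 2.2 and Lemma 2.4], the second due to Lehner. Let $\Sigma=S(I)$, and let $v^2\le4/n$ be the norm of the covariance matrix of the $n^2$ entries. With probability at least $1-\exp(-t^2)$,
$$\|G\|\le\|G_{\rm free}\|+O\big(v^{1/2}\|\Sigma\|^{1/4}\log^{3/4}n+vt\big),\qquad\text{where}\quad\|G_{\rm free}\|=\inf_{Z\succ0}\lambda_{\max}\big(Z^{-1}+S(Z)\big).$$

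The matrix $\Sigma\succeq0$ has diagonal entries at most 1 and nonpositive off-diagonal entries. The argument used for $C$ in Sec. 2 gives $\|\Sigma\|\le2$. Fix $\epsilon>0$ and take $Z=((2+\epsilon)I-\Sigma)^{-1}$. By Corollary 1,
$$|Z-I/(1+\epsilon)|_2\le|\Sigma-I|_2/\epsilon\to0.$$
Eq. (2) then gives $\|S(Z)-\Sigma/(1+\epsilon)\|\to0$. Hence $Z^{-1}+S(Z)\preceq(2+\epsilon+o(1))I$. Take $t=\log n$, and let $\epsilon\to0$. □

### 3.3 A Design with an Outlier

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ with the following property. Suppose $p\to0$ and $np^3\to\infty$. For all large $n$, there is a negatively dependent design $X$ that queries every pair $i\ne j$ with probability exactly $p$, such that*
$$\lambda_{\max}(X-\mathbb EX)\ge(2+\epsilon_0)\sqrt{np}$$
*with probability tending to 1.*

By Corollary 1 and Thm. 2, this design obeys the semicircle law, and its Gaussian counterpart has no outlier.

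The design also contradicts Lemma 4 of [19]. With $\sigma^2=p$, $K=1$ and $t=6p^{1/3}$, that lemma would give $\|X-\mathbb EX\|\le2\sqrt d+6d^{1/3}\log n$ with high probability. (Filling the diagonal with independent Bernoulli variables changes the norm by at most 1.) Its proof applies the inequality $\mathbb E\prod x_i\le\prod\mathbb Ex_i$, which is valid for nonnegative variables, to centered ones. Our example does not contradict the guarantee in [19] for uniform sampling without replacement.

We have not optimized $\epsilon_0$. We leave open its best value, and whether such examples exist for smaller $p$ or with a deterministic number of queries.

The construction starts close to the critical case of Thm. 2, with a fixed unit vector $\mathbf u$ such that $\|W\mathbf u\|^2$ is almost 2. We add a rank-one perturbation of strength $\theta$ that is correlated with the random vector $W\mathbf u$. Keeping negative dependence costs order $\theta^2$ in $\|W\mathbf u\|^2$, while the perturbation gains order $\theta$. The main work is to verify negative dependence exactly. Lemma 6 reduces this to a single row, and Lemma 7 treats that row.

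**Lemma 6.** *Let $\omega_1,\dots,\omega_n$ be independent. Suppose that, given them, the variables $x_{ij}$, $i<j$, are independent, and the law of $x_{ij}$ depends only on $\omega_i,\omega_j$. Suppose also that for every $j$ and every fixed value of $(\omega_i)_{i\ne j}$, the row $(x_{ij})_{i\neq j}$ is negatively dependent. Then the whole family is negatively dependent.*

*Proof.* Let $f,g$ be non-decreasing functions of disjoint sets of pairs $I,J$. Let $\bar f(\omega),\bar g(\omega)$ be their conditional means, and let $\omega'$ be an independent copy of $\omega$. Conditional independence and the martingale decomposition give
$$\mathrm{Cov}(f,g)=\sum_j\mathbb E\,\mathrm{Cov}_{\omega_j}\big(\bar f(\omega_{<j},\omega_j,\omega_{>j}),\ \bar g(\omega_{<j},\omega_j,\omega'_{>j})\big).$$
In the $j$-th term, fix everything except $\omega_j$. The laws of the entries outside row $j$ do not depend on $\omega_j$. Averaging them out turns $f,g$ into non-decreasing functions of disjoint parts of that row. For $i\ne j$, let $\omega_i''$ be the value used in $\bar f$ if $\{i,j\}\in I$, and the value used in $\bar g$ otherwise. The inner covariance equals the covariance of the two row functions under the fixed value $\omega''$. It is therefore nonpositive. □

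Each row will follow the model below. Its sites are divided into three *cells*. It uses the following ingredients.

- There is a standard Gaussian vector $\gamma\in\mathbb R^2$.
- Each cell $Q$ receives $m_Q$ *regular* balls and $K_Q\sim\mathrm{Poisson}(\nu_Q)$ *extra* balls, placed uniformly. All these choices are independent of each other and of $\gamma$.
- Given these, each site $e\in Q$ tosses an independent coin, with heads probability
$$\pi_e=q_e+a_Q(K_Q)h_e(\gamma),\qquad a_Q(K)=\min\Big\{1,\frac{\nu_Q}{K+1}\Big\}.$$

We set $x_e=1$ if $e$ holds a ball or its coin shows heads, and $x_e=0$ otherwise. The regular balls supply negative dependence, which offsets the positive dependence caused by $\gamma$. The factor $a_Q$ maintains this balance in unusually crowded cells.

**Lemma 7.** *Fix $\delta\in(0,1)$, and let $p\to0$ and $np^3\to\infty$. Suppose that $|Q|=\Theta(n)$, $\nu_Q=\Theta(d)$ and $q_e=\Theta(p)$. Suppose that the $h_e$ are smooth with bounded gradients, and $0\le h_e\le h_{\max}=O(\sqrt d/n)$. Finally, suppose that for all $\gamma,\gamma'$,*
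$$\nabla h_e(\gamma)\cdot\nabla h_{e'}(\gamma')\le\begin{cases}(1-\delta)\,m_Q/|Q|^2&\text{if }e,e'\text{ lie in the same cell }Q,\\0&\text{otherwise.}\end{cases} \tag{6}$$
*Then the $x_e$ are negatively dependent for all large $n$, uniformly over such functions $h_e$.*

*Proof.* Changing $K_Q$ by one changes each $\pi_e$ by at most $h_{\max}/\nu_Q$. This change, or any part of it, alters the probability of each outcome of the coins by a factor of at most
$$\exp\Big(O\Big(\frac{nh_{\max}}{\nu_Qp}\Big)\Big)=\exp\big(O((np^3)^{-1/2})\big).$$
Choose $\kappa=1+o(1)$ that bounds this factor and every $1/(1-\pi_e)$.

Let $f,g$ be non-decreasing functions of disjoint sets of sites $I,J$. Let $\Delta_ef\ge0$ be the increase in $f$ when $x_e$ is set to 1, and let $\Delta_Qf$ be its average over $e\in Q$. Both depend only on the sites in $I$, and $\Delta_ef=0$ for $e\notin I$. Taking expectations over the coins only,
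$$0\le\frac{\partial\,\mathbb Ef}{\partial\pi_e}=\frac{\mathbb E\Delta_ef}{1-\pi_e}\le\kappa\,\mathbb E\Delta_ef. \tag{7}$$
Let $\mathcal F$ be generated by $\gamma$ and the regular balls. We show that both terms in the law of total covariance are nonpositive.

*Step 1: $\mathrm{Cov}(f,g\mid\mathcal F)\le0$.* Condition on $\mathcal F$. Given also the configuration $\eta$ of extra balls, $f$ and $g$ are independent, with means $\bar f(\eta)$ and $\bar g(\eta)$. The Poisson covariance identity [15, Chapter 20] states that
$$\mathrm{Cov}(\bar f,\bar g)=\int_0^1\sum_Q\frac{\nu_Q}{|Q|}\sum_{e\in Q}\mathbb E\big[(\bar f(\eta+e)-\bar f(\eta))(\bar g(\eta_t+e)-\bar g(\eta_t))\big]dt.$$
Here $\eta_t$ keeps each ball of $\eta$ with probability $t$, and adds independent balls at $1-t$ times the original intensity.

Fix $\eta,\eta_t$ and $Q$. Adding an extra ball at $e$ lowers the coin probabilities and occupies $e$. So the first increment is $\alpha_e-\alpha$, where the loss $\alpha\ge0$ does not depend on $e$, and $\alpha_e$ is the mean of $\Delta_ef$ under the lowered probabilities. Let $\bar\alpha$ be the average of $\alpha_e$ over $Q$. By Eq. (7), for large $n$,
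$$\alpha\le\kappa^2\frac{|Q|h_{\max}}{\nu_Q}\,\bar\alpha\le\bar\alpha.$$
Write the second increment as $\beta_e-\beta$ in the same way. Since $\alpha_e\beta_e=0$, the product averages over $e\in Q$ to $-(\bar\alpha-\alpha)\beta-\alpha\bar\beta\le0$.

*Step 2: $\mathrm{Cov}(\mathbb E[f|\mathcal F],\mathbb E[g|\mathcal F])\le0$.* For $t\in[0,1]$, couple two copies $x,x'$ of the model as follows. Their Gaussian vectors have correlation $t$. In cell $Q$, they share the first $\lfloor m_Qt\rfloor$ regular balls. The next regular ball, called the *pivot*, is shared with probability $m_Qt-\lfloor m_Qt\rfloor$. All remaining randomness is independent.

The function $\psi(t)=\mathbb Ef(x)g(x')$ is continuous and piecewise differentiable, and the covariance equals $\psi(1)-\psi(0)$. Its derivative has one contribution from each pivot and one from the Gaussians.

Let $x^Q,x'^Q$ be the configurations without the pivot of $Q$. Since $\Delta_ef\,\Delta_eg=0$, this pivot contributes
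$$-m_Q\,\mathbb E\big[\Delta_Qf(x^Q)\,\Delta_Qg(x'^Q)\big]. \tag{8}$$
For the Gaussians, we use the interpolation formula $\frac{d}{dt}\mathbb E[\phi_1(\gamma)\phi_2(\gamma')]=\mathbb E[\nabla\phi_1(\gamma)\cdot\nabla\phi_2(\gamma')]$. By Eqs. (6) and (7), they contribute at most
$$(1-\delta)\kappa^2\sum_Qm_Q\,\mathbb E\big[a_Q(K_Q)\Delta_Qf(x)\cdot a_Q(K_Q')\Delta_Qg(x')\big]. \tag{9}$$

Fix $Q$. Condition on $\gamma,\gamma'$ and on all regular balls except the pivots of $Q$, and define
$$A=\mathbb E\Delta_Qf(x^Q),\qquad A_0=\mathbb E[a_Q(K_Q)\Delta_Qf(x^Q)],\qquad A_1=\mathbb E[a_Q(K_Q)\Delta_Qf(x)].$$
Define $B,B_0,B_1$ likewise for $g$ and $x'$. The conditional expectation in Eq. (8) is $AB$.

Clearly $0\le A_0\le A$. We also have $A_1\le\kappa A$. Indeed, $K$ extra balls and a pivot are distributed as $K+1$ extra balls, the corresponding coin laws agree up to the factor $\kappa$, and
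$$a_Q(K)\Pr(K_Q=K)\le\Pr(K_Q=K+1).$$
The same bounds hold for $B_0,B_1$.

If the pivots are independent, the conditional expectation in Eq. (9) is $A_1B_1\le\kappa^2AB$. A shared pivot cannot land in both $I$ and $J$, so in that case it is
$$A_1B_0+A_0B_1-A_0B_0\le\kappa^2AB-(\kappa A-A_0)(\kappa B-B_0)\le\kappa^2AB.$$
Thus $\psi'\le0$ as soon as $(1-\delta)\kappa^4\le1$. □

*Proof of Thm. 3.* We define the design, verify negative dependence, and then exhibit a test vector.

*The design.* Fix $\delta\in(0,1/10)$, to be chosen at the end. Divide the objects into sets $U_+,U_-$ of size $k=\lfloor\delta n\rfloor$ and a set $V$ of size $v=n-2k$. Pairs inside $U=U_+\cup U_-$ are queried independently with probability $p$.

Each $j\in V$ independently draws a standard Gaussian vector $(\xi_j,\zeta_j)$, and throws balls into three cells. These cells consist of the pairs joining $j$ to $U_+$, to $U_-$ and to $V\setminus\{j\}$. We take
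$$m_Q=\lceil(1-2\delta)\ell_Q\rceil,\qquad\nu_Q=\delta\ell_Q,$$
where $\ell_Q=pk$ for the first two cells and $\ell_Q=pv/2$ for the third.

Let $\chi:\mathbb R\to[0,4/\delta]$ be smooth, with $0\le\chi'\le1$ and $\chi(t)=t+2/\delta$ for $|t|\le1/\delta$. Define
$$h_{ij}=(1-2\delta)\sqrt{\frac pk}\;\chi\Big(\pm\sqrt{0.99}\,\xi_j+\frac{\zeta_j}{10}\Big)\qquad(i\in U_\pm,\ j\in V),$$
$$h_{jl}=\sqrt{\frac pv}\;\chi\Big(\frac{\sin\xi_j\sin\xi_l}{20}-\frac{\zeta_j+\zeta_l}2\Big)\qquad(j,l\in V,\ j\neq l).$$
A pair $e$ that meets $V$ lies in one or two cells. Let $\bar a_e$ be the product of their factors $a_Q(K_Q)$. The pair is queried if it holds a ball, or if an independent uniform variable on $[0,1]$ falls below $q_e+\bar a_eh_e$.

The pair holds a ball with probability $(1-\delta+o(1))p$, and $h_e\le h_{\max}=O(\sqrt d/n)=o(p)$. By continuity, we can choose deterministic $q_e=(\delta+o(1))p$ that make every inclusion probability exactly $p$.

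*Negative dependence.* Apply Lemma 6, where $\omega_j$ consists of the Gaussian vector and the balls of $j\in V$, and $\omega_i$ is trivial for $i\in U$. A row indexed by $U$ has conditionally independent entries. A row $j\in V$ follows the model of Lemma 7, with two changes caused by the other objects. Each $h_e$ is multiplied by a constant in $[0,1]$, which preserves Eq. (6). Some sites are forced to equal 1, which preserves negative dependence.

It remains to check Eq. (6). In the three cells, the gradients with respect to $(\xi_j,\zeta_j)$ are nonnegative multiples of
$$\big(\sqrt{0.99},\tfrac1{10}\big),\qquad\big(-\sqrt{0.99},\tfrac1{10}\big),\qquad\big(s,-\tfrac12\big)\ \text{ with }|s|\le\tfrac1{20}.$$
Vectors from different cells have nonpositive inner products. Within the first two cells, the inner product of gradients is at most $(1-2\delta)^2p/k$. Within the third it is at most $0.26\,p/v$. In each case this is at most $(1-\delta)m_Q/|Q|^2$, as required.

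*Decomposing the matrix.* Let $X^0$ be the design obtained from the same balls and uniform variables, with thresholds $q_e$. It is independent of the Gaussians, and negatively dependent by the argument above with $h_e=0$. Put
$$W'=\frac{X-\mathbb EX}{\sqrt{vp}},\qquad W^0=\frac{X^0-\mathbb EX^0}{\sqrt{vp}}.$$

Given $\omega$ and $X^0$, the entries of $Z=X-X^0$ are independent Bernoulli variables with means
$$\bar Z_e=(1-x_e^0)\,\bar a_eh_e/(1-q_e).$$
Let $H=(h_e)$. The matrices $Z,\bar Z,H$ are all zero inside $U$ and on the diagonal. Since $x_e^0\to0$ and $\bar a_e\to1$ in probability, $\mathbb E\|\bar Z-H\|_F^2=o(n^2h_{\max}^2)=o(d)$.

Let $\mathbf z$ be any vector determined by $(\omega,X^0)$ whose norm is bounded in probability. The conditional variance of $\mathbf z^\top Z\mathbf z$ is $O(h_{\max}\|\mathbf z\|^4)$. It follows that, in probability,
$$\mathbf z^\top W'\mathbf z=\mathbf z^\top\Big(W^0+\frac{H-\mathbb EH}{\sqrt{vp}}\Big)\mathbf z+o(1). \tag{10}$$

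Let $\boldsymbol\xi,\boldsymbol\zeta,\mathbf s$ be supported on $V$, with coordinates $\xi_j/\sqrt v$, $\zeta_j/\sqrt v$ and $\sin(\xi_j)/\sqrt v$. Define
$$\mathbf u=\frac{\mathbf 1_{U_+}-\mathbf 1_{U_-}}{\sqrt{2k}},\qquad\mathbf r=\frac{\mathbf 1_U}{10\sqrt k}-\frac{\mathbf 1_V}{2\sqrt v}.$$
We have $|\chi(t)-t-2/\delta|\le\delta t^2$. By the law of large numbers for $\xi_j^4+\zeta_j^4$, with probability tending to 1,
$$\frac{H-\mathbb EH}{\sqrt{vp}}=\sqrt{1.98}\,(\mathbf u\boldsymbol\xi^\top+\boldsymbol\xi\mathbf u^\top)+\frac{\mathbf s\mathbf s^\top}{20}+\mathbf r\boldsymbol\zeta^\top+\boldsymbol\zeta\mathbf r^\top+\mathcal E,\qquad\|\mathcal E\|_F\le C_1\delta, \tag{11}$$
where $C_1$ is an absolute constant.

*The test vector.* Set $\tau=1.008$ and $\lambda=\tau+1/\tau>2$. Let $\phi$ be continuous and compactly supported, with $\phi(t)=1/(\lambda-t)$ on $[-2,2]$. Its integral against the semicircle law is $1/\tau$. Let $W^0_V$ be the $V\times V$ block of $W^0$, and let $\mathbf y=\phi(W_V^0)\boldsymbol\xi$, extended by zero on $U$.

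By Corollary 1, $W_V^0$ obeys the semicircle law on $[-2,2]$. It is independent of the centered i.i.d. pairs $(\xi_j,\sin\xi_j)$, for which $\mathbb E[\xi_j\sin\xi_j]=\exp(-1/2)$. Given $W_V^0$, each of the following expressions has variance $O(1/v)$. Computing their means gives, in probability,
$$\boldsymbol\xi^\top\mathbf y\to\frac1\tau,\qquad\mathbf s^\top\mathbf y\to\frac{\exp(-1/2)}\tau,\qquad\mathbf r^\top\mathbf y\to0,\qquad\mathbf y^\top(W^0-\lambda I)\mathbf y\to-\frac1\tau.$$
In the same way, $\|\mathbf y\|$ tends to an absolute constant.

The rows of $W^0$ indexed by $U$ are independent of $\mathbf y$, and their entries have a covariance matrix of norm $O(1/n)$. Hence $\mathbf u^\top W^0\mathbf y\to0$ and $\mathbf u^\top W^0\mathbf u\to0$. Also, $\mathbf r^\top\mathbf u=0$.

Take $\mathbf z=\frac{\sqrt{1.98}}{\lambda\tau}\mathbf u+\mathbf y$. By Eqs. (10) and (11), with probability tending to 1,
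$$\mathbf z^\top(W'-\lambda I)\mathbf z\ge\frac1{\tau^2}\Big(\frac{1.98}\lambda+\frac{\exp(-1)}{20}-\tau\Big)-C_2\delta,$$
where $C_2$ is an absolute constant. The expression in parentheses exceeds $0.9899+0.0183-1.008>0$. Choose $\delta$ so small that the right-hand side is positive and $\lambda\sqrt{1-2\delta}>2$. Then
$$\lambda_{\max}(X-\mathbb EX)\ge\lambda\sqrt{vp}\ge\lambda\sqrt{1-2\delta}\,\sqrt{np},$$
which proves the theorem. □
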